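# The Speed of Degree-Weighted Social Learning in Networks with Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In degree-weighted DeGroot learning, agents weight each neighbor by the $\alpha$-th power of that neighbor's degree. We show that when there are hubs, the expected network can miss the consensus time by a power of the population size $n$, and we find the correct power. For block models with finitely many groups, whose sizes and degrees are positive powers of $n$ and whose linking probabilities are powers of $n$, a max–min formula gives the exponent at all but countably many density exponents. We then determine wisdom and speed for every $\alpha$ in scale-free random networks with degree exponent $2<\tau<3$ and minimum degree $n^{o(1)}$ but much larger than $\log n$. There, society is wise exactly when $\alpha\le\tau-1$. For $0<\alpha<\tau-2$, nested echo chambers make the consensus time $n^{\theta/(\tau-1)+o(1)}$, where $\theta$ is the smaller root of $\theta(1-\theta)=\alpha(\tau-2-\alpha)$. The only positive $\alpha$ that combines wisdom with bounded consensus time is $\tau-1$. (JEL D83, D85)

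## 1. Introduction

People rarely give all their contacts an equal hearing. Cheng, Han, Tong, Wu and Xing (2023) model this by letting each agent in a DeGroot (1974) process weight a neighbor of degree $d$ in proportion to $d^\alpha$. They ask how $\alpha$ affects whether society learns the truth and how quickly it agrees. Their main theorem compares a random network with its expectation. Their applications point to a trade-off: favoring popular neighbors can hasten agreement while destroying wisdom.

That theorem assumes that all degrees have the same order. For fixed $\alpha$, every agent then has influence of order $1/n$, so society is wise under every rule. The trade-off concerns networks with hubs, which the theorem does not reach.

This paper treats such networks. The expected network spreads a hub's links thinly over the whole population. The realized network concentrates them on particular followers, who listen mostly to the hub and in turn supply most of what it hears. We show how to compute the delay that this causes.

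**Convergence Speed.** Theorem 1 covers block models with finitely many groups and polynomial scales, in which group sizes and degrees grow as positive powers of $n$. It needs neither comparable degrees nor a spectral gap. At all but countably many density exponents, it gives the exact exponent of the consensus time in terms of the capacities of certain sequences of groups.

Theorem 2 treats scale-free networks with degree exponent $2<\tau<3$ and minimum degree well above $\log n$. Followers there have followers of their own. The resulting nested echo chambers produce an exponent that, when the minimum degree is $n^{o(1)}$, solves a quadratic equation.

**Wisdom.** In these scale-free networks, the mean-field formula for influence would predict that wisdom fails for $\alpha>\tau-2$. We prove that it survives up to and including $\alpha=\tau-1$.

**Trade-off Between Wisdom and Convergence Speed.** Table 1 gives the full picture. Among popularity-favoring rules, wisdom and bounded consensus time exclude each other except at a single value of $\alpha$.

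*Table 1. Wisdom and speed in scale-free networks.*

| Degree dependence | Largest influence | Consensus time |
|---|---|---|
| $\alpha\le 0$ | $n^{-\min\{1,(\tau-2-\alpha)/(\tau-1)\}}$ | $1$ |
| $0<\alpha<\tau-2$ | $n^{-(\tau-2-\alpha)/(\tau-1)}$ | $n^{\theta/(\tau-1)+o(1)}$ |
| $\alpha=\tau-2$ | $1/\log n$ | $\log n/\log\log n$ |
| $\tau-2<\alpha<\tau-1$ | $1/\log n$ | $\log^2 n$ |
| $\alpha=\tau-1$ | $1/\log n$ | $1$ |
| $\alpha>\tau-1$ | $1$ | $1$ |

*Notes:* Entries are orders of magnitude that hold with high probability under Assumption 2, with minimum degree $n^{o(1)}$. The number $\theta$ is defined in (4).

### Literature Review

The model and the question come from Cheng et al. (2023). They build on Golub and Jackson (2010), who characterize wisdom, and Golub and Jackson (2012), who reduce the speed of equal-weight learning to a matrix of groups. For equal weights, Oliveira (2009) shows that the normalized Laplacian concentrates around that of the expected network whenever the minimum expected degree is much larger than $\log n$. Example 1 shows that this fails under degree weighting, even when all degrees exceed $\sqrt{n\log n}$.

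Physicists study the same matrix as a degree-biased random walk, mainly through mean-field approximations and simulations (Fronczak and Fronczak 2009; Bonaventura, Nicosia and Latora 2014). Closest to our mechanism, Baronchelli and Pastor-Satorras (2010) observe numerically that traps near high-degree nodes invalidate mean-field predictions, and they call for a theory that incorporates such traps. We are not aware of an earlier derivation of the formula in Theorem 1 or of the rates for $\alpha>0$ in Theorem 2.

Our upper bounds use the path method of Diaconis and Stroock (1991) and Sinclair (1992). The definition of a route and Lemma A1 adapt Spencer's (1990) theory of counting extensions. Lemma B1(b) uses the sampling argument of Spielman and Srivastava (2011). The saturation of links between hubs, which moves the wisdom threshold, is the structural cutoff discussed by Boguñá, Pastor-Satorras and Vespignani (2004).

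## 2. Model: Networks and Degree-Weighted Learning

Let $A$ be the adjacency matrix of an undirected network on $n$ agents, without loops, and let $d_i>0$ be the degree of agent $i$.

**Degree-Weighted Updating.** Fix $\alpha\in\mathbb R$ and set
$$c_{ij}=A_{ij}(d_id_j)^\alpha,\qquad w_i=\sum_jc_{ij},\qquad T_{ij}=\frac{c_{ij}}{w_i}=\frac{A_{ij}d_j^\alpha}{\sum_{j'}A_{ij'}d_{j'}^\alpha}.$$
We call $c_{ij}$ the *weight* of the link $ij$. Initial beliefs $f\in\mathbb R^n$ become $T^tf$ after $t$ rounds. On a connected, nonbipartite network they converge to the consensus $\sum_is_if_i$, where $s_i=w_i/\sum_jw_j$ is the *influence* of $i$.

**Definition 1 (Consensus Time and Wisdom).** Let $|\lambda_2|$ be the second-largest eigenvalue modulus of $T$. The *consensus time* is $\mathrm{CT}=1/(1-|\lambda_2|)\in[1,\infty]$. A sequence of random societies is *wise* if $\max_is_i\to0$ in probability.

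The worst-case distance from consensus after $t$ rounds is $|\lambda_2|^t$ (Cheng et al. 2023, Proposition 1). The wisdom criterion is that of Golub and Jackson (2010).

**Random Networks.** There are $m$ groups, with $m$ fixed. Group $k$ has $n_k$ agents. Agents in groups $k$ and $l$ are linked independently with probability $p_{kl}=p_{lk}$.

**Assumption 1 (Polynomial scales).** We have $n_k=n^{a_k+o(1)}$ with $a_k>0$, and $p_{kl}=n^{-b_{kl}+o(1)}$ with $b_{kl}\in[0,\infty]$, where $b_{kl}=\infty$ means $p_{kl}=0$. Each degree exponent $z_k=\max_l(a_l-b_{kl})$ is positive, and $b_{kl}\ne a_k+a_l$ for all $k,l$.

The last condition ensures that the exponents decide whether two groups are linked at all.

We write "whp" for "with probability tending to one." The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the fixed parameters.

## 3. General Results

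We first record standard facts about deterministic networks. Put
$$\mathcal E_\pm(f)=\sum_{i<j}c_{ij}(f_i\pm f_j)^2,\qquad \|f\|^2=\sum_iw_if_i^2.$$
For a set $S$ of agents, let $w(S)=\sum_{i\in S}w_i$, and let $c(\partial S)$ be the total weight of the links leaving $S$.

**Proposition 1 (Deterministic Networks).** *For any symmetric nonnegative weights with all $w_i>0$, $\mathrm{CT}$ is the least constant such that, for all $f$,*
$$\min_{a\in\mathbb R}\|f-a\|^2\le \mathrm{CT}\,\mathcal E_-(f)\qquad\text{and}\qquad\|f\|^2\le \mathrm{CT}\,\mathcal E_+(f).$$
*Moreover:*

1. *For every $S$, $\mathrm{CT}\ge \min\{w(S),w(S^c)\}/(2c(\partial S))$.*
2. *Multiplying each weight by a factor in $[1/C,C]$ changes $\mathrm{CT}$ and each $s_i$ by a factor of at most $C^2$.*
3. *If each link $ij$ is assigned to one of its ends $o(ij)$, then $\|f\|^2\le2\mathcal E_\pm(f)+3\sum_{i<j}c_{ij}f_{o(ij)}^2$.*

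Now consider a block model. A *link type* is an unordered pair $e=\{k,l\}$ of groups, possibly equal. A link of this type has weight $n^{g_e+o(1)}$ whp, where $g_e=\alpha(z_k+z_l)$.

A *pattern* is a sequence of groups $P=(k_0,\dots,k_r)$, with repetitions allowed. Its *links* are its $r$ consecutive pairs, and a *segment* is a block of consecutive entries. The expected number of paths that follow $P$ is $n^{\nu(P)+o(1)}$, where
$$\nu(P)=\sum_{t=0}^ra_{k_t}-\sum_{t=1}^rb_{k_{t-1}k_t}.$$
The link types that occur whp form the set $\mathcal L=\{e:\nu(e)>0\}$. The total weight of type $e\in\mathcal L$ has exponent $\operatorname{vol}(e)=\nu(e)+g_e$. Fix a type $e^*\in\mathcal L$ that maximizes $\operatorname{vol}$.

**Definition 2 (Routes).** A *route* for $e\in\mathcal L$ is a pattern $P=(k_0,\dots,k_r)$ whose first link has type $e$, whose last link has type $e^*$, and which satisfies:

- **(R1)** Every segment $Q$ has $\nu(Q)>0$.
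- **(R2)** Every initial segment with at least two links has $\nu>\nu(e)$. Every final segment with at least two links has $\nu>\nu(e^*)$.
- **(R3)** $\nu(P)>\nu(e)+\nu(e^*)$.
- **(R4)** If $e=e^*$, then $k_t=k_{t'}$ for some $t\in\{0,1\}$ and $t'\in\{r-1,r\}$ with $t'-t$ odd.

Conditions (R1)–(R3) ensure that paths following $P$ join every link of type $e$ to every disjoint link of type $e^*$. Condition (R4) supplies the odd paths that damp oscillating beliefs.

Let $g(Q)$ be the smallest weight exponent among the links of $Q$. Define the *capacities*
$$\operatorname{cap}(P)=\min_{Q}\{\nu(Q)+g(Q)\},\qquad \operatorname{cap}(e)=\sup_{P\text{ a route for }e}\operatorname{cap}(P).\tag{1}$$
Here $Q$ ranges over the segments of $P$ with at least one link, and $\sup\emptyset=-\infty$. A segment can carry no more than its number of copies times the weight of its lightest link, which explains (1). Finally, put
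$$\chi=\max_{e\in\mathcal L}\{\operatorname{vol}(e)-\operatorname{cap}(e)\}.\tag{2}$$

To handle borderline parameters, let $\nu^\varepsilon(Q)=\nu(Q)+\varepsilon\cdot(\text{number of links of }Q)$. Define $\varepsilon$-routes and $\operatorname{cap}^\varepsilon$ by using $\nu^\varepsilon$ in place of $\nu$ in Definition 2 and (1). Let $\underline\chi\le\chi$ be given by (2) with $\lim_{\varepsilon\downarrow0}\operatorname{cap}^\varepsilon(e)$ in place of $\operatorname{cap}(e)$.

**Theorem 1.** *Under Assumption 1, the following hold for every $\alpha\in\mathbb R$.*

1. *For every real $y>\chi$, whp $\mathrm{CT}\le n^y$. For every real $y<\underline\chi$, whp $\mathrm{CT}\ge n^y$.*
2. *Multiply all linking probabilities by $n^x$. Among the $x$ for which Assumption 1 holds, all but countably many give a model with $\underline\chi=\chi$. In every such model,*
$$\frac{\log \mathrm{CT}}{\log n}\longrightarrow\chi\quad\text{in probability.}$$

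**Sketch of Proof.** For the upper bound, we compare beliefs at any two links along all paths that follow a good route. Formula (1) controls how heavily these paths use any one link.

For the lower bound, fix $F>\operatorname{cap}^\varepsilon(e)$. We delete a lightest link from every realized segment that can carry at most $n^F$. This removes total weight at most $n^F$, even though segments of all lengths are involved. No route survives. Counting then shows that the remaining network either separates most links of type $e$ from most links of type $e^*$, or is bipartite around most links of type $e^*$. Either outcome yields persistent disagreement. Appendix A gives the full proof. ∎

**Remark 1.** Part 1 uses only that links of type $e$ have weight $n^{g_e+o(1)}$. It holds for arbitrary real exponents $g_e$, and so also covers weights based on status or group identity.

**Example 1 (The Expected Network Misses an Echo Chamber).** Group 1 consists of $n^{0.1}$ hubs, and group 2 contains everyone else. Let $p_{11}=0$, $p_{12}=n^{-0.3}$, $p_{22}=n^{-0.4}$ and $\alpha=7$. The degree exponents are $0.7$ and $0.6$. Thus $g_{12}=9.1$ and $g_{22}=8.4$, the volumes are $9.9$ and $10$, and $e^*=\{2,2\}$.

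A long route $(2,\dots,2)$ has capacity $10$. Every route for $\{1,2\}$ contains the segment $(1,2,2)$, so its capacity is at most $1.4+8.4=9.8$. A long route $(1,2,\dots,2)$ attains this bound. Passing to $\nu^\varepsilon$ raises the two bounds by at most $2\varepsilon$. Hence $\mathrm{CT}=n^{0.1+o(1)}$ whp.

In the expected learning matrix, every agent places weight $1-O(n^{-0.1})$ on group 2, so $|\lambda_2|\to0$. The example satisfies the density and spectral-gap assumptions of Cheng et al. (2023). Only their assumption of comparable degrees fails.

## 4. Applications

We now turn to networks with hubs on every scale. The number of scales grows with $n$, so the results below do not follow from Theorem 1. We prove them directly, again by matching routes with cuts, and obtain finer precision.

**A Scale-Free Model.** Fix $2<\tau<3$ and give agent $i$ the *popularity* $u_i=(n/i)^{1/(\tau-1)}$. Links are independent, with
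$$p_{ij}=\min\{1,\;B_{ij}\,\delta\,u_iu_j/n\}\qquad(i\ne j).\tag{3}$$
Agent $i$ has degree of order $\delta u_i$ whp, so $\delta=\delta_n$ is the order of the minimum degree. Constant $B_{ij}$ gives the model of Chung and Lu (2002). Other choices allow any bounded pattern of homophily.

**Assumption 2 (Density and bounded homophily).** There are constants $K\ge1$ and $\kappa<(\tau-2)/(\tau-1)$ such that $1/K\le B_{ij}=B_{ji}\le K$ and $\delta\le n^\kappa$. Also, $\delta/\log n\to\infty$.

The bound on $\kappa$ keeps the largest degree polynomially smaller than $n$.

### 4.1 Influence and Wisdom of the Crowd

**Proposition 2 (The Wisdom Threshold).** *In model (3), under Assumption 2, whp*
$$\max_is_i\asymp\begin{cases}n^{-\min\{1,(\tau-2-\alpha)/(\tau-1)\}},&\alpha<\tau-2,\\ 1/\log n,&\tau-2\le\alpha\le\tau-1,\\ 1,&\alpha>\tau-1.\end{cases}$$
*In particular, society is wise if and only if $\alpha\le\tau-1$.*

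**Key Takeaway on Wisdom.** The mean-field formula $s_i\propto d_i^{1+\alpha}$ ignores that two hubs can share at most one link. For $\tau-2<\alpha<\tau-1$, most weight lies on links with $u_iu_j\asymp n/\delta$. These links span order $\log n$ scales of popularity, and the scales have comparable influence.

### 4.2 Convergence Speed

For $0<\alpha<\tau-2$, put $\bar\alpha=\tau-2-\alpha$ and
$$\theta=\frac{1-\sqrt{1-4\alpha\bar\alpha}}2.\tag{4}$$
Starting from $\theta_0=\eta_0=0$, define
$$\theta_{j+1}=\frac{\alpha\bar\alpha}{1-\theta_j},\qquad\eta_{j+1}=\frac{\bar\alpha(1+\eta_j)}{1-\theta_j},\qquad\Phi_\delta(u)=\sup_{j\ge0}u^{\theta_j}\delta^{-\eta_j}.\tag{5}$$
The $j$-th term corresponds to an echo chamber with $j$ layers of followers around an agent of popularity $u$.

**Theorem 2.** *In model (3), under Assumption 2, the following hold whp.*

1. *If $\alpha\le0$ or $\alpha\ge\tau-1$, then $\mathrm{CT}\asymp1$.*
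2. *If $0<\alpha<\tau-2$, then for a constant $C$,*
$$(\log n)^{-C}\le \frac{\mathrm{CT}}{\Phi_\delta(n^{1/(\tau-1)})}\le(\log n)^C.$$
*If also $\delta=n^{o(1)}$, then $\mathrm{CT}=n^{\theta/(\tau-1)+o(1)}$.*
3. *If $\alpha=\tau-2$, then $\mathrm{CT}\asymp\log n/\log\log n$.*
4. *If $\tau-2<\alpha<\tau-1$, then $\mathrm{CT}\asymp\log^2n$.*

The proof is in Appendix B. For intuition about (4), ignore $\delta$ and suppose that an agent of popularity $u$ sustains an echo chamber for $u^\theta$ rounds. A neighbor of popularity $U$ is tied to that agent with weight $(uU)^\alpha$, and can pass on only $U^{1+\alpha-\theta}$ through its own chamber. It is therefore captured if $U<u^{\alpha/(1-\theta)}$. The agent's share of weight on neighbors above this threshold is $u^{-\alpha\bar\alpha/(1-\theta)}$. Consistency requires $\theta=\alpha\bar\alpha/(1-\theta)$.

**Key Takeaway on Convergence Speed.** In sparse networks, mild deference to popularity causes the longest delays. It is strong enough to make followers listen to hubs, but too weak to make hubs listen to one another. Stronger deference directs the hubs' attention to other well-connected agents and removes the polynomial delay.

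### 4.3 Trade-off Between Wisdom and Convergence Speed

Proposition 2 and Theorem 2 immediately give the following.

**Corollary 1.** *In model (3), under Assumption 2 with $\delta=n^{o(1)}$, society is wise and has bounded consensus time whp if and only if $\alpha\le0$ or $\alpha=\tau-1$.*

Cheng et al. (2023) close by asking for optimal thresholds of degree dependence in specific settings. In this setting, a designer who may choose $\alpha\le0$ obtains both wisdom and speed. A designer who must favor popular agents obtains both only at $\alpha=\tau-1$.

## 5. Discussion on the Assumptions

Theorem 1 leaves the exponent undetermined when $\underline\chi<\chi$, and it does not cover groups of bounded size. The supremum in (1) ranges over routes of all lengths, and we give no general bound on the length needed. Both theorems concern undirected networks, fixed $\alpha$, and degrees well above $\log n$.

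The consensus time is a worst-case measure, and the rankings in Table 1 are asymptotic. For example, $\tau=2.5$ and $\alpha=0.25$ give the exponent $(2-\sqrt3)/6\approx0.045$. So small a power overtakes $\log^2n$ only in extremely large networks.

## 6. Concluding Remarks

Under equal weighting, expected linking rates between groups are enough to approximate the spectrum of a sufficiently dense network. Under degree weighting, it also matters how heavy links are concentrated on individuals. Route capacities measure this concentration. In sparse scale-free networks it produces polynomial delays even without homophily. Directed networks, bounded minimum degree, and the exceptional densities in Theorem 1 remain open.

## Appendix A. Proofs of Results in Section 3

### A.1 Proof of Proposition 1

The matrix $T$ is self-adjoint for the inner product with weights $w_i$, and $\mathcal E_\pm(f)=\langle f,(I\pm T)f\rangle$. The characterization of $\mathrm{CT}$ is therefore Rayleigh's principle. Part 1 follows by taking $f=\mathbf 1_S$. Part 2 holds because all the forms are linear in the weights. Part 3 follows from $f_j^2\le2f_i^2+2(f_i\pm f_j)^2$. ∎

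### A.2 Preliminaries

By Chernoff's bound, whp every agent in group $k$ has degree $n^{z_k+o(1)}$. By Proposition 1(2), we may therefore give each link of type $e$ weight exactly $n^{g_e}$. Also whp, there are $n^{\nu(e)+o(1)}$ links of each type $e\in\mathcal L$ and no other links.

Fix a pattern $P$ with positions $0,\dots,r$ and $\nu(P)>-\infty$. For a set $I$ of positions, let $\nu(I)$ be the sum of $\nu$ over the maximal segments of $I$. A *placement* of a set $I_0$ assigns distinct agents from the prescribed groups to its positions. An *extension* fills the other positions with further distinct agents from the prescribed groups, so that every link of $P$ not inside $I_0$ is present.

**Lemma A1.** *Whp, for every placement of $I_0$:*

*(a) There are at most $n^{\nu(P)-\min_{I\supseteq I_0}\nu(I)+o(1)}$ extensions.*

*(b) If $\nu(I)>\nu(I_0)$ for all $I\supsetneq I_0$, there are at least $n^{\nu(P)-\nu(I_0)-o(1)}$ extensions.*

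**Proof.** Let $N$ count the extensions of a given placement. Condition on the presence of a bounded number of specified extensions. Classify a further extension by the set $I\supseteq I_0$ of positions whose agents have already been used. There are $O(1)$ ways to fill $I$. Each link not inside $I$ involves a new agent and is independent of the conditioning. The conditional expected number of extensions in this class is thus at most
$$n^{\nu(P)-\nu(I)+o(1)}.\tag{A1}$$
For each fixed integer $q$, it follows that $(\mathbb EN^q)^{1/q}$ obeys the bound in (a). Markov's inequality with $q$ large, and a union bound over the at most $n^{r+1}$ placements, prove (a).

For (b), we have $\mu=\mathbb EN=n^{\nu(P)-\nu(I_0)+o(1)}$. Janson's (1990) inequality states that $\mathbb P(N\le\mu/2)\le\exp(-\mu^2/(8D))$. Here $D$ is the expected number of ordered pairs of extensions, equal or not, that share a required link. Such pairs have $I\supsetneq I_0$, so (A1) gives $D\le\mu^2n^{-c}$ for some $c>0$. A union bound completes the proof. ∎

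Applying (a) to a single link shows that each agent lies on a fraction $o(1)$ of the links of type $e^*$. Hence:

$$\text{every link is disjoint from all but a fraction }o(1)\text{ of the links of type }e^*.\tag{A2}$$

### A.3 Proof of Theorem 1: Upper Bound

Assume $\chi<\infty$, and choose for each $e\in\mathcal L$ a route $P_e$ of nearly optimal capacity. Consider one of them, $P=P_e$.

Conditions (R1) and (R3), together with $b_{kl}\ge0$, force $r\ge4$. Thus $I_0=\{0,1,r-1,r\}$ has $\nu(I_0)=\nu(e)+\nu(e^*)$. By (R1)–(R3), every larger set of positions has larger $\nu$. By Lemma A1(b), any placement of two disjoint realized links at the ends of $P$ extends to at least
$$n^{\nu(P)-\nu(e)-\nu(e^*)-o(1)}\tag{A3}$$
paths.

Next take $I_0=\{t-1,t\}$, a link of type $e'$, say. By (R1), the minimum in Lemma A1(a) is attained at a single segment $Q$ containing this link. We have $\nu(Q)\ge\operatorname{cap}(P)-g_{e'}$. So each realized link $ij$ lies on at most $c_{ij}n^{\nu(P)-\operatorname{cap}(P)+o(1)}$ paths with pattern $P$. Summing over all such paths $\pi$, for every $f$,
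$$\sum_\pi\sum_{ij\in\pi}(f_i\pm f_j)^2\le n^{\nu(P)-\operatorname{cap}(P)+o(1)}\mathcal E_\pm(f).\tag{A4}$$

Let $\Lambda_e$ list the links of type $e$ as ordered pairs, with the first agent in a fixed group. If both ends are in the same group, list both orders. For $e^*$, choose the group $k_t=k_{t'}$ in (R4), and when using $P_{e^*}$ place the first agents at $t$ and $t'$. Write $f_\ell$ for the value of $f$ at the first agent of $\ell$, and $X_e$ for the mean of $f_\ell^2$ over $\Lambda_e$.

For $\ell\in\Lambda_e$ and $\ell'\in\Lambda_{e^*}$, set
$$G(\ell,\ell')=\begin{cases}(f_\ell\pm f_{\ell'})^2,&e=e^*,\\(|f_\ell|-|f_{\ell'}|)^2,&e\ne e^*.\end{cases}$$
Along any path $\pi$ counted in (A3), telescoping and Cauchy–Schwarz give $G(\ell,\ell')\le r\sum_{ij\in\pi}(f_i\pm f_j)^2$. For $e=e^*$ and the plus sign, this uses that $t'-t$ is odd. Combining (A3) and (A4),
$$\frac1{|\Lambda_e||\Lambda_{e^*}|}\sum_{\ell,\ell'\text{ disjoint}}G(\ell,\ell')\le n^{-\operatorname{cap}(P_e)+o(1)}\mathcal E_\pm(f).\tag{A5}$$

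For the minus sign, subtract a constant from $f$ so that $f_\ell$ has mean zero on $\Lambda_{e^*}$. For either sign, the mean of $G$ over $\Lambda_{e^*}\times\Lambda_{e^*}$ is then at least $2X_{e^*}$. By (A2), intersecting pairs contribute only $o(X_{e^*})$. Thus
$$X_{e^*}\le n^{-\operatorname{cap}(P_{e^*})+o(1)}\mathcal E_\pm(f).$$
For $e\ne e^*$, averaging $f_\ell^2\le2f_{\ell'}^2+2G(\ell,\ell')$ over disjoint pairs gives
$$X_e\lesssim X_{e^*}+n^{-\operatorname{cap}(P_e)+o(1)}\mathcal E_\pm(f).$$
By Proposition 1(3), $\|f\|^2\lesssim\mathcal E_\pm(f)+\sum_en^{\operatorname{vol}(e)+o(1)}X_e$. Since $\operatorname{cap}(P_e)\le\operatorname{vol}(e)\le\operatorname{vol}(e^*)$, we conclude that
$$\mathrm{CT}\le n^{\max_e\{\operatorname{vol}(e)-\operatorname{cap}(P_e)\}+o(1)}.\qquad∎$$

### A.4 Proof of Theorem 1: Lower Bound

Fix $e\in\mathcal L$, $\varepsilon>0$, and a real $F>\operatorname{cap}^\varepsilon(e)$. It suffices to show that whp $\mathrm{CT}\ge n^{\operatorname{vol}(e)-F-o(1)}$. Since $\mathrm{CT}\ge1$, we may assume $F<\operatorname{vol}(e)$.

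**Step 1: Counting walks.** A *lasso* is a walk of one of two kinds:

- It follows a path with at least one link to a cycle, which the path meets only at its end. It then goes once around the cycle and returns along the path.
- It goes once around a cycle and then repeats its first link.

A walk is *tame* if it is a path or a segment of a lasso. Segments and reversals of tame walks are tame. A tame walk that is not a path runs twice through one path $J$, possibly a single agent, and has no other repetition. For a path, set $\nu^\varepsilon(J)=0$. We apply $\nu^\varepsilon$ and $g$ to walks through their patterns. The *shape* of a walk records which of its positions coincide.

A tame walk with $q\ge1$ distinct links has length at most $2q$, so there are at most $C^q$ choices of pattern and shape. Counting each distinct agent and link once, the expected number of realized walks with a given pattern $Q$ and shape is at most
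$$n^{\nu^\varepsilon(Q)-\nu^\varepsilon(J)-(\varepsilon-o(1))q},$$
where the $o(1)$ is uniform. Summing over $q$ gives the following, for any real $y$ and integer $q_0\ge1$.

> **(∗)** The expected number of tame walks with at least $q_0$ distinct links and $\nu^\varepsilon(Q)-\nu^\varepsilon(J)\le y$ is at most $n^{y-\varepsilon q_0+o(1)}$.

Take $y=0$ and $q_0=1$. Whp every realized tame walk has $\nu^\varepsilon(Q)>\nu^\varepsilon(J)$. This covers paths in particular, and single agents have $a_k>0$. Hence whp
$$\nu^\varepsilon(Q)>\nu^\varepsilon(J)\ge0\quad\text{for every realized tame walk.}\tag{A6}$$
We work on this event, and combine (∗) with Markov's inequality without further comment.

**Step 2: Deleting links.** From each realized tame walk with $\nu^\varepsilon(Q)+g(Q)\le F$, delete a lightest link. For each of the finitely many values $g$ of $g(Q)$, (∗) and (A6) bound the expected number of such walks by $n^{F-g-\varepsilon+o(1)}$. So whp the deleted weight is at most $n^F$.

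Call the remaining network $A'$. Every tame walk in $A'$ satisfies (R1) for $\nu^\varepsilon$ and has $\operatorname{cap}^\varepsilon>F$. By the choice of $F$, its pattern is not an $\varepsilon$-route for $e$.

**Step 3: Good links.** Call a link of type $e'\in\{e,e^*\}$ *good* if it is not deleted and every realized tame walk that begins with it and has at least two links satisfies $\nu^\varepsilon(Q)>\nu^\varepsilon(e')$.

At most $n^{F-g_{e'}}$ links of type $e'$ are deleted. This is a fraction $o(1)$, because $F<\operatorname{vol}(e')$. By (∗) with $q_0=2$, the expected number that fail the second condition is at most $n^{\nu(e')-\varepsilon+o(1)}$. So whp all but a fraction $o(1)$ of the links of each of these types are good. A tame walk from a good link of type $e$ to a good link of type $e^*$ satisfies (R2) for $\nu^\varepsilon$.

**Step 4: The case $e\ne e^*$.** Take disjoint good links of types $e$ and $e^*$ in the same component of $A'$. Joining them by a shortest path makes them the end links of a path with at least three links. Its pattern is not an $\varepsilon$-route, so it violates (R3):
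$$\nu^\varepsilon(P)\le\nu(e)+\nu(e^*)+2\varepsilon.$$
By (∗), the expected number of such paths is at most $n^{\nu(e)+\nu(e^*)-\varepsilon+o(1)}$. Together with (A2), this shows that whp all but a fraction $o(1)$ of the pairs of types $(e,e^*)$ lie in different components of $A'$.

Put each component into a set $S$ independently with probability $1/2$. For some outcome, at least a fifth of the pairs have the first link inside $S$ and the second inside $S^c$. Then $w(S)$ and $w(S^c)$ are both at least $n^{\operatorname{vol}(e)-o(1)}$, while $c(\partial S)\le n^F$. Proposition 1(1) gives the bound.

**Step 5: The case $e=e^*$.** A link in a nonbipartite component of $A'$ is the first and last link of a lasso with an odd cycle. If the link lies on an odd cycle, use the second kind of lasso. Otherwise it is not a chord of an odd cycle either, and a shortest path from it to an odd cycle gives the first kind.

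The pattern $P$ of this lasso satisfies (R4). If the link is good, $P$ must therefore violate (R3), so $\nu^\varepsilon(P)\le2\nu^\varepsilon(e)$. The repeated path $J$ is an initial segment containing the good link, so $\nu^\varepsilon(J)\ge\nu^\varepsilon(e)$. By (∗) with $y=\nu(e)+\varepsilon$ and $q_0=3$, the expected number of such lassos is at most $n^{\nu(e)-2\varepsilon+o(1)}$.

Thus whp most links of type $e$ lie in bipartite components of $A'$. Let $f$ equal $1$ and $-1$ on the two sides of each such component, and $0$ elsewhere. Then $\mathcal E_+(f)\le4n^F$ and $\|f\|^2\ge n^{\operatorname{vol}(e)-o(1)}$. Proposition 1 gives the bound. ∎

### A.5 Proof of Theorem 1: Part 2

Multiplying all probabilities by $n^x$ replaces $\nu$ by $\nu^x$ and adds $2\alpha x$ to every $g_e$. For link types $e$ and $e'$, let $C_{e,e'}(x)$ be the capacity of $e$ computed with $\nu^x$, the original $g$, and $e'$ in the role of $e^*$.

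Each of (R1)–(R3) is preserved when $x$ increases, since a route has at least two links. So $C_{e,e'}$ is nondecreasing and has at most countably many discontinuities. In the shifted model,
$$\operatorname{cap}^\varepsilon(e)=C_{e,e^*}(x+\varepsilon)+2\alpha x.$$
Hence $\underline\chi=\chi$ whenever all of the finitely many functions $C_{e,e'}$ are continuous at $x$. The limit then follows from part 1. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 Preliminaries

Write $\gamma=\tau-1$, $\beta=\tau-2$, $\Delta=u_1=n^{1/\gamma}$ and $M=\lfloor\log_2\Delta\rfloor-2$. Divide the agents into classes
$$V_k=\{i:2^k\le u_i<2^{k+1}\}\quad(0\le k<M),\qquad V_M=\{i:u_i\ge2^M\}.$$
Their sizes satisfy $n_k\asymp n2^{-\gamma k}$ and $n_k\ge3$. In particular, $n_M\asymp1$ and agents $1$ and $2$ lie in $V_M$. Summing over classes gives, for $U\ge1$,
$$\frac1n\sum_{u_j\ge U}u_j^q\lesssim U^{q-\gamma}\quad(q<\gamma),\qquad\frac1n\sum_{u_j<U}u_j^q\lesssim U^{q-\gamma}\quad(q>\gamma).\tag{B1}$$

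Let $H=2h$ be the least even integer with $2^H\ge Kn/\delta$. By Assumption 2, the numbers $h$, $M-h$ and $H-M$ are all positive and of order $\log n$. Linking probabilities between $V_k$ and $V_l$ have order
$$\bar p_{kl}=\min\{1,2^{k+l-H}\},$$
and they equal one if $k+l\ge H$. Call a pair of classes $l\le k$ *dense* if $k+l\ge H$ or $l\ge\beta k-1$. Equal or consecutive classes always form a dense pair. Let $D_{il}$ be the number of neighbors of $i$ in $V_l$.

**Lemma B1.** *Whp the following hold.*

*(a) For all $k,l$ and $i\in V_k$, we have $d_i\asymp\delta u_i$ and $D_{il}\lesssim n_l\bar p_{kl}+\log n$. If $l\le k$, then $D_{il}\asymp n_l\bar p_{kl}$.*

*(b) For all dense pairs, all $f$ and both signs,*
$$\sum_{i\in V_k,\,j\in V_l}A_{ij}(f_i\pm f_j)^2\gtrsim\bar p_{kl}\sum_{i\in V_k,\,j\in V_l}(f_i\pm f_j)^2.$$

**Proof.** If $k+l\ge H$, all links between the two classes are present. If $k+l<H$ and $l\le k$, then $n_l\bar p_{kl}\asymp\delta2^{k-\beta l}\ge\delta$. Also $\mathbb Ed_i\asymp\delta u_i$, by (B1) and the links to $V_0$. Chernoff's bound and $\delta/\log n\to\infty$ give (a).

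For (b), let $v_{ij}$ be the vector with $v_{ij}^\top f=f_i\pm f_j$. Put $L=\sum p_{ij}v_{ij}v_{ij}^\top$, summed over the potential links between the two classes. The Laplacian and signless Laplacian of the corresponding complete or complete bipartite graph have nonzero eigenvalues at least $\min\{n_k,n_l\}-2\gtrsim n_k$. For a dense pair with $k+l<H$, the nonzero eigenvalues of $L$ are therefore
$$\gtrsim n_k\bar p_{kl}\asymp\delta2^{l-\beta k}\gtrsim\delta.$$

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If independent positive semidefinite matrices of dimension at most $n$ have norms at most $R$ and expectations summing to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$. Apply this on the range of $L$ to the matrices $A_{ij}L^{-1/2}v_{ij}v_{ij}^\top L^{-1/2}$, with $R\lesssim1/\delta$, and take a union bound over pairs of classes. When $k=l$, including the terms $i=j$ costs at most a factor of three, since $n_k\ge3$. ∎

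We work on this event. By Proposition 1(2), after removing the common factor $\delta^{2\alpha}$, we may take
$$c_{ij}=A_{ij}(u_iu_j)^\alpha.$$
Define
$$\omega(s)=2^{(\alpha-\beta)s-\max\{s-H,0\}},\qquad\Omega_k=\sum_{l\le k}\omega(k+l).$$
By Lemma B1(a), for $l\le k$ and $i\in V_k$,
$$\sum_{j\in V_l}c_{ij}\asymp\frac{n\delta\,\omega(k+l)}{n_k}.\tag{B2}$$

### B.2 Proof of Proposition 2

If $\alpha\le0$, then $w_i\le u_i^\alpha d_i$, and the links to $V_0$ give a matching lower bound. Thus
$$w_i\asymp\sum_{j\in V_0}c_{ij}\asymp\delta u_i^{1+\alpha}.\tag{B3}$$
Hence $\sum_iw_i\asymp n\delta$ and $\max_is_i\asymp\max\{1,\Delta^{1+\alpha}\}/n$, as claimed.

Let $\alpha>0$. Every agent has $D_{il}\lesssim n_l\bar p_{Ml}$. This is trivial if $M+l\ge H$, and otherwise follows from Lemma B1(a) and $n_l\bar p_{Ml}\gtrsim\delta$. With (B2), we obtain $\max_iw_i\asymp n\delta\,\Omega_M$ and $\sum_iw_i\asymp n\delta\sum_k\Omega_k$. Summing geometric or constant sequences gives these orders:

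| Range | $\Omega_M$ | $\sum_k\Omega_k$ |
|---|---|---|
| $0<\alpha<\beta$ | $\Delta^{\alpha-\beta}$ | $1$ |
| $\alpha\in\{\beta,\gamma\}$ | $\omega(H)\log n$ | $\omega(H)\log^2n$ |
| $\beta<\alpha<\gamma$ | $\omega(H)$ | $\omega(H)\log n$ |
| $\alpha>\gamma$ | $\omega(2M)$ | $\omega(2M)$ |

Taking ratios completes the proof. ∎

### B.3 Inequalities for the Upper Bounds

Fix a sign. By homogeneity, it suffices to bound $\|f\|^2/(n\delta)$ when $\mathcal E_\pm(f)\le n\delta$. For the minus sign we may first subtract a constant from $f$. We use the following notation.

- $n\delta E_{kl}$ is the part of $\mathcal E_\pm(f)$ from links between $V_k$ and $V_l$, so $\sum_{l\le k}E_{kl}\le1$.
- $X_k$ is the mean of $f_i^2$ over $V_k$.
- $R_{kl}$ is the mean of $(f_i\pm f_j)^2$ over $V_k\times V_l$.

Assign each link to an end in the higher class. Proposition 1(3) and (B2) give
$$\|f\|^2/(n\delta)\lesssim1+\sum_k\Omega_kX_k.\tag{B4}$$
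Lemma B1(b) gives
$$\sum_{(k,l)\text{ dense}}\omega(k+l)R_{kl}\lesssim1.\tag{B5}$$
For any $l\le k$, sum $f_i^2\le2(f_i\pm f_j)^2+2f_j^2$ over linked pairs in $V_k\times V_l$. Lemma B1(a) and $D_{jk}\le n_k$ give
$$X_k\lesssim\frac{E_{kl}}{\omega(k+l)}+\Gamma_{kl}X_l,\qquad\Gamma_{kl}=\min\Big\{\frac1{\bar p_{kl}},\,1+\frac{\log n}{n_k\bar p_{kl}}\Big\}.\tag{B6}$$

For a set $I$ of classes, let $x_I$ be the square root of the average of $X_k$ over $I$. To *center at $I$* means, for the minus sign, to subtract a constant so that the class means of $f$ over $I$ sum to zero. For the plus sign we do nothing. The triangle inequality in $L^2$, and expansion of the square, give respectively
$$\sum_{I\times I'}R_{kl}\ge|I||I'|(x_I-x_{I'})^2,\qquad\sum_{I\times I}R_{kl}\ge2|I|^2x_I^2\ \text{ after centering at }I.\tag{B7}$$

We also use a discrete Hardy inequality. If $0<v_{j+1}\le qv_j$ for a fixed $q<1$, then
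$$\sum_{j\ge0}v_jy_j^2\lesssim v_0y_0^2+\sum_{j\ge1}v_j(y_j-y_{j-1})^2.\tag{B8}$$
Indeed, with $y_{-1}=0$ we have $\sqrt{v_j}|y_j|\le\sum_{i\le j}q^{(j-i)/2}\sqrt{v_i}|y_i-y_{i-1}|$, and Young's convolution inequality applies.

### B.4 Proof of Theorem 2, Parts 1 and 4

**The case $\alpha\le0$.** Center at $\{0\}$, so that $X_0\lesssim1$ by (B5) and (B7). By (B3),
$$\|f\|^2\lesssim\sum_i\sum_{j\in V_0}c_{ij}f_i^2\lesssim\mathcal E_\pm(f)+\sum_{j\in V_0}w_jf_j^2\lesssim n\delta.$$

**A common estimate for $\alpha>\beta$.** Put $k_0=M$ if $\alpha>\gamma$, and $k_0=h$ otherwise. The function $\omega$ increases geometrically up to $2k_0$, so $\Omega_k\asymp\omega(2k)$ for $k\le k_0$. Apply (B8) to $y_j=\sqrt{X_{k_0-j}}$ and $v_j=\omega(2k_0-2j)$. Using (B5) and (B7) for consecutive classes, we get
$$\sum_{k\le k_0}\Omega_kX_k\lesssim1+\omega(2k_0)X_{k_0}.\tag{B9}$$

**The case $\alpha>\gamma$.** Center at $\{M\}$. Then $\omega(2M)X_M\lesssim1$, so (B9) and (B4) give $\mathrm{CT}\lesssim1$.

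**The case $\alpha=\gamma$.** Center at $I=\{h,\dots,M\}$. All pairs in $I$ are dense and have $\omega(k+l)=\omega(H)$. Hence $\omega(H)|I|\sum_{k\in I}X_k\lesssim1$. Since $\Omega_k\lesssim\omega(H)|I|$, this bound and (B9) give $\mathrm{CT}\lesssim1$.

**The case $\beta<\alpha<\gamma$.** Center at $\{h\}$, so that $\omega(H)X_h\lesssim1$. In the sequence
$$h,\ h+1,\ h-1,\ h+2,\ h-2,\ \dots,\ M,$$
consecutive classes sum to $H$ or $H+1$ and so form dense pairs. Cauchy–Schwarz along this sequence, with (B5) and (B7), gives $\omega(H)X_k\lesssim\log n$ for all $k>h$. The function $\omega$ decays geometrically on both sides of $H$, so $\Omega_k\lesssim\omega(H)$. Now (B4) and (B9) give $\mathrm{CT}\lesssim\log^2n$.

For the lower bound, let $f=|k-h|$ on $V_k$. Across a link between $V_k$ and $V_l$, $f$ changes by at most $|k+l-H|$. Hence $\mathcal E_-(f)\lesssim n\delta\,\omega(H)\log n$. Each class $h\le k\le M$ has $w(V_k)\gtrsim n\delta\,\omega(H)$, so
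$$\min_a\|f-a\|^2\gtrsim n\delta\,\omega(H)\log^3n.$$
Thus $\mathrm{CT}\gtrsim\log^2n$. ∎

### B.5 Proof of Theorem 2, Part 2

**Lemma B2.** *Let $0<\alpha<\beta$, $\delta\ge1$ and $\Phi=\Phi_\delta$.*

*(a) We have $\theta<\min\{\alpha,\bar\alpha\}$ and $\theta_j\uparrow\theta$, and the $\eta_j$ are bounded. On $[1,\infty)$, $\Phi$ is nondecreasing, $\Phi(u)/u^\theta$ is nonincreasing, and $\Phi(1)=1$.*

*(b) If $u^\alpha>\delta$, there is a unique $U=U(u)>1$ with $\delta U/\Phi(U)=u^\alpha$. Put $U(u)=1$ otherwise. Then, with $\rho=\theta/\bar\alpha<1$,*
$$\Phi(u)=U(u)^{\bar\alpha},\qquad U(u)\le u^\rho.$$

**Proof.** Since $\alpha+\bar\alpha<1$, we have $x(1-x)>\alpha\bar\alpha$ at $x=\alpha$ and at $x=\bar\alpha$. So both numbers lie strictly between $\theta$ and $1-\theta$. The increasing map $x\mapsto\alpha\bar\alpha/(1-x)$ has least fixed point $\theta$, which gives $\theta_j\uparrow\theta$. The $\eta_j$ are bounded because $\bar\alpha/(1-\theta)<1$. The rest of (a) follows from (5).

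By (a), $\delta U/\Phi(U)$ increases continuously and strictly from $\delta$ to infinity. It is at least $u^\alpha$ exactly when $U\ge(u^\alpha\delta^{-1-\eta_j})^{1/(1-\theta_j)}$ for every $j$. Therefore
$$U(u)=\max\Big\{1,\ \sup_j\,(u^\alpha\delta^{-1-\eta_j})^{1/(1-\theta_j)}\Big\}.$$
Raising this to the power $\bar\alpha$ and using (5) gives $\Phi(u)$. Finally, $\Phi(u)\le u^\theta$ gives $U(u)\le u^\rho$. ∎

**Upper bound.** Use Lemma B2 with $\delta'=\delta/\log n$ in place of $\delta$, so that here $\Phi=\Phi_{\delta'}$. Center at $\{0\}$ and set
$$Y_k=2^{-\bar\alpha k}X_k/\Phi(2^k).$$
Then $Y_0\lesssim1$. For $k\ge1$, put $u=2^k$, $U=U(u)$ and $l=\lfloor\log_2U\rfloor\le\rho k$.

We claim that $k+l\le H$. This is clear if $U=1$. Otherwise $\delta'U=u^\alpha\Phi(U)\le u^{\alpha+\theta}$. Since $1+\alpha+\theta<\gamma$, it follows that $uU\le\Delta^{1+\alpha+\theta}/\delta'=o(n/\delta)$, which proves the claim.

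Consequently $\omega(k+l)\asymp(uU)^{-\bar\alpha}$ and $\Gamma_{kl}\lesssim1+u^\beta/(\delta'U)$. Substituting in (B6) and using $\Phi(u)=U^{\bar\alpha}$,
$$Y_k\lesssim1+\Big(u^{-\bar\alpha}\Phi(U)+\frac{u^\alpha\Phi(U)}{\delta'U}\Big)Y_l\le1+2Y_l.$$
The last step uses $\Phi(U)\le u^\theta\le u^{\bar\alpha}$ and the definition of $U$.

Since $l\le\rho k$, this recursion reaches class $0$ in $O(\log\log n)$ steps. So $Y_k\le(\log n)^C$ for all $k$. As $\Omega_k\lesssim2^{-\bar\alpha k}$, (B4) gives $\mathrm{CT}\lesssim(\log n)^{C+1}\Phi_{\delta'}(\Delta)$. Replacing $\delta'$ by $\delta$ costs a factor of at most $(\log n)^{\sup_j\eta_j}$.

**Lower bound.** Now use Lemma B2 with $\delta$ itself. A *chain* is a sequence of agents $1=i_0,\dots,i_r$ with $u_{i_{t+1}}<U(u_{i_t})$ for every $t$. Along a chain, log-popularity contracts by the factor $\rho$, and the chain must stop once $u^\alpha\le\delta$. Chains therefore consist of distinct agents and have length $O(\log\log n)$.

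Let $S$ be the set of last agents of chains whose links are all present. Then $1\in S$, and $2\notin S$ because $u_2>\Delta^\rho$. By (B2), both $w(S)$ and $w(S^c)$ are $\gtrsim\delta\Delta^{1+\alpha}$.

Put $\psi(u)=u^{1+\alpha}/\Phi(u)$. For any agent $i$, with $U=U(u_i)$, (B1) gives
$$\sum_{j:\,u_j\ge U}p_{ij}(u_iu_j)^\alpha\lesssim\delta u_i^{1+\alpha}U^{-\bar\alpha}=\delta\psi(u_i).\tag{B10}$$
If $u_j<U$, then $\Phi(u_j)\ge\Phi(U)(u_j/U)^\theta$. Since $2+\alpha-\theta>\gamma$, (B1) also gives, when $U>1$,
$$\sum_{j:\,u_j<U}p_{ij}\psi(u_j)\lesssim\frac{\delta u_iU^\theta}{n\Phi(U)}\sum_{u_j<U}u_j^{2+\alpha-\theta}\lesssim u_i\frac{\delta U}{\Phi(U)}U^{-\bar\alpha}=\psi(u_i).\tag{B11}$$
When $U=1$, this sum is empty.

A link leaving $S$ joins the last agent $i$ of a realized chain to an agent $j$ outside that chain with $u_j\ge U(u_i)$. By independence and (B10),
$$\mathbb E\,c(\partial S)\lesssim\delta\sum_{\text{chains}}p_{i_0i_1}\cdots p_{i_{r-1}i_r}\,\psi(u_{i_r}).$$
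By (B11), chains of length $r$ contribute at most $C^r\psi(\Delta)$ to the sum. Markov's inequality shows that whp $c(\partial S)\le(\log n)^{C'}\delta\psi(\Delta)$. Proposition 1(1) then gives $\mathrm{CT}\gtrsim(\log n)^{-C'}\Phi_\delta(\Delta)$.

Finally, if $\delta=n^{o(1)}$, then $\Delta^{\theta_j}n^{-o(1)}\le\Phi_\delta(\Delta)\le\Delta^\theta$ for every fixed $j$. Letting $j\to\infty$ gives the stated exponent. ∎

### B.6 Proof of Theorem 2, Part 3

Here $\alpha=\beta$, so $\omega=1$ on $[0,H]$ and $\Omega_k\le k+1$. Put $q=\lfloor\log_2\log n\rfloor$.

**Upper bound.** Let $h_0=h$ and $h_{j+1}=\lceil\sqrt\beta\,h_j\rceil$, continuing while $h_j$ exceeds a large constant. The $h_j$ decrease geometrically, and the blocks $I_j=\{k:h_{j+1}<k\le h_j\}$ have size $\asymp h_j$. Any two classes in $I_j\cup I_{j+1}$ form a dense pair with $\omega=1$.

Center at $I_0$. By (B5), (B7) and (B8) with $v_j=h_j^2$, we have $\sum_jh_j^2x_{I_j}^2\lesssim1$. The boundedly many classes below the last block have $X_k\lesssim1$, by comparison of consecutive classes. Hence
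$$\sum_{k\le h}(k+1)X_k\lesssim1.\tag{B12}$$

For $k>h$ and $0\le j\le q$, apply (B6) with $l=H-k-j$ to get $X_k\lesssim E_{kl}+2^jX_l$. All these $l$ satisfy $\log n\lesssim l<h$. Summing over $j$ and $k$ and using (B12),
$$q\sum_{k>h}X_k\lesssim1+2^q/\log n\lesssim1.$$
Now (B4) gives $\mathrm{CT}\lesssim(\log n)/q$.

**Lower bound.** Let $S$ consist of agent $1$ and its neighbors in the classes $l\le l_0=H-M-q$. By (B2), the links from agent $1$ to the other classes have weight $\lesssim n\delta q$. By independence, the remaining links leaving $S$ have expected weight
$$\lesssim n\delta\sum_{l\le l_0}\bar p_{Ml}\sum_k\omega(k+l)\lesssim n\delta\,2^{-q}\log n\lesssim n\delta.$$
So whp $c(\partial S)\lesssim n\delta q$. We have $1\in S$, $2\notin S$, and $w_1,w_2\gtrsim n\delta\,\Omega_M\gtrsim n\delta\log n$. Proposition 1(1) gives $\mathrm{CT}\gtrsim(\log n)/q$. ∎
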